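# A Chernoff–Savage Theorem for High-dimensional Change-point Detection with Generalized Energy Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based change-point test becomes invariant to monotone transformations when each coordinate is replaced by its ranks. We ask how much power this costs in high dimensions, and whether it needs to cost any. For the generalized energy scan of Chakraborty, Wang and Zhang, we show that the Pitman efficiency of a rank version relative to the original is a single number, free of the level, the power and the change-point location. We consider dense local shifts, and more general deformations whose mean square displacement is constant. With independent coordinates, ordinary ranks have worst-case efficiency $0.93\ldots$. Exactly one score function, up to affine maps, never has efficiency below one. It is neither the normal nor the logistic score. It is the quantile function of the law that maximizes the quadratic Rényi entropy for a given distance variance, and this law has tails $\exp\{-(2/3+o(1))|x|^{3/2}\}$. For dependent blocks of coordinates, every copula has its own unique dominating scores. Estimating them gives one rank test that is at least as efficient as the original at every regular block density.

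## 1 Introduction

Detecting a change in the distribution of a sequence of random vectors is a basic problem in nonparametric statistics, and energy distance is a standard tool for it (Matteson and James, 2014). In high dimensions, the Euclidean energy distance responds mainly to low-order moments (Chakraborty and Zhang, 2021; Zhu and Shao, 2021; Yan and Zhang, 2023). Chakraborty, Wang and Zhang (2021), henceforth CWZ, therefore built a scan statistic on generalized distances such as $\|z-z'\|_1^{1/2}$. They also proposed, as a heuristic, to apply the scan to componentwise ranks, and found nearly the same power in simulations. Other procedures based on marginal ranks appear in Lung-Yut-Fong et al. (2015) and Zhao and Feng (2026). Cai et al. (2026) use sparse random projections instead.

For univariate location tests, the cost of ranks is settled by two classical theorems. The Wilcoxon test has efficiency at least $0.864$ relative to the $t$-test (Hodges and Lehmann, 1956), and the normal scores test has efficiency at least one (Chernoff and Savage, 1958). The closest work to ours is Deb et al. (2021), who extend such bounds to optimal transport competitors of Hotelling's test. They point out an obstacle for omnibus tests: the efficiency of a rank kernel test relative to its parent depends on the level and the power. In fixed dimension, one usually avoids this by letting the level tend to zero (Nikitin, 1995).

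The obstacle disappears for the scan of CWZ, because summing over many coordinates makes the limit Gaussian. It then makes sense to ask whether some choice of scores is never worse than using the data themselves. Our contributions are as follows.

1. We derive the local power of the original scan and of rank scans with general, possibly unbounded, scores. The sample size and the dimension may diverge at arbitrary relative rates.
2. We show that dominating scores exist and are unique. They solve a nonlinear integral equation, which a geometrically convergent iteration solves. We know of no published result of this kind for a two-sample or change-point energy test at a fixed level.
3. We identify these scores through a sharp inequality between distance variance and Rényi entropy.
4. For independent coordinates, we determine the worst-case efficiency of the rank scan of CWZ to two decimal places. Normal scores do not dominate, but they lose less than $1.7\%$.
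5. We show that the dominating scores can be estimated when the dependence within blocks of coordinates is unknown.

*Notation.* We write $a\lesssim a'$ if $a$ is at most a constant multiple of $a'$, and $a\asymp a'$ if also $a'\lesssim a$. Weak convergence in $L^\infty([0,1])$ is denoted by $\rightsquigarrow$. Operations on a tuple $g=(g_1,\dots,g_b)$ of functions on $(0,1)$ act componentwise, and $\langle g\rangle=b^{-1}\sum_i\int_0^1g_i(u)\,du$. A single function is identified with the tuple that repeats it. Throughout,
$$y(u)=u(1-u),\qquad L=\log(1/y),\qquad w_0=1/(yL^{1/3}).$$

## 2 Distance-based scan statistics

### 2.1 The generalized energy scan

An *array* is a symmetric $n\times n$ matrix $A$ with zero diagonal, with norm $|A|^2=\sum_{s<t}A_{st}^2$. For $4\le k\le n-4$, put
$$\widehat E_k(A)=\frac{2\sum_{s\le k<t}A_{st}}{k(n-k)}-\frac{2\sum_{s<t\le k}A_{st}}{k(k-1)}-\frac{2\sum_{k<s<t}A_{st}}{(n-k)(n-k-1)},$$
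$$a_k^2=\frac1{k(n-k)}+\frac1{2k(k-1)}+\frac1{2(n-k)(n-k-1)},\qquad Z_k(A)=\frac{k(n-k)}{n^2a_k}\widehat E_k(A).$$

The split at $k$ divides the pairs $s<t$ into the three sets appearing in $\widehat E_k$. Let $\Pi_k$ be the orthogonal projection that removes, on each set separately, all terms of the form $\alpha_s+\alpha_t$. Thus $\Pi_k$ U-centers the two diagonal submatrices (Székely and Rizzo, 2014) and double-centers the off-diagonal one. The pooled variance estimator of CWZ can be written as
$$\widehat S_k^2(A)=\frac{8\,|\Pi_kA|^2}{n^2-5n+2}.$$

Given $X_1,\dots,X_n\in\mathbb R^p$, let $D_{st}=\|X_s-X_t\|_1^{1/2}$. The scan process is
$$\mathbb G_n(r)=Z_{\lfloor nr\rfloor}(D)/\widehat S_{\lfloor nr\rfloor}(D).$$
Both $\mathbb G_n$ and $Z_k$ are set to zero outside the range $4\le k\le n-4$. The maximum over this range is the statistic $M_n$ of CWZ.

### 2.2 Rank scans with general scores

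**Definition 2.1.** A *score function* is a square-integrable $C^1$ function $J$ on $(0,1)$ with $J'>0$. Its derivative $w=J'$ is its *weight*.

Let $R_{t,i}$ be the rank of $X_{t,i}$ among $X_{1,i},\dots,X_{n,i}$. Replacing $X_{t,i}$ by $J_i\{(R_{t,i}-1/2)/n\}$ gives the rank scan $\mathbb G_n^J$ and its maximum $M_n^J$. The choice $J_i(u)=u$ gives the monotone-invariant statistic $M_n^{\rm MI}$ of CWZ.

## 3 Asymptotic relative efficiency

### 3.1 Problem statement

Fix $b\ge1$, let $p=bm$, and split $X_t$ into blocks $X_t^{(1)},\dots,X_t^{(m)}\in\mathbb R^b$. The same score vector $J=(J_1,\dots,J_b)$ is used in every block. The case $b=1$ already contains the main ideas.

Under the null law $\mathbb P_0$, all the $X_t^{(j)}$ are independent with density $f$.

Under the alternative $\mathbb P_1$, we first draw independent copies $\psi^{(1)},\dots,\psi^{(m)}$ of a random map $\psi(x)=(\psi_1(x_1),\dots,\psi_b(x_b))$. Given these, the $X_t^{(j)}$ are independent, and
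$$X_t^{(j)}\sim f\quad(t\le\nu),\qquad X_t^{(j)}-\epsilon\,\psi^{(j)}(X_t^{(j)})\sim f\quad(t>\nu).$$
Each coordinate is thus slightly deformed after time $\nu$.

### 3.2 Assumptions

**Assumption 3.1.** The density $f$ is *regular*: it is positive and $C^2$, it has finite second moments, and for some $c>0$,
$$\int e^{c\beta(x)}f(x)\,dx<\infty,\qquad\text{where }\ \beta(x)=\sup_{\|z-x\|\le c}\{\|\nabla\log f(z)\|+\|\nabla^2\log f(z)\|\}.$$

Gaussian and logistic densities are regular, as are $t$ densities with more than two degrees of freedom. Since $\nabla f$ is integrable, the marginal densities $f_i$ have continuous versions, and these are positive by Fatou's lemma.

**Assumption 3.2.** Each $\psi_i$ is $C^1$, $|\psi_i|+|\psi_i'|$ is bounded by a nonrandom constant, and $\mathbb E\psi_i(x)=0$ for all $x$.

**Assumption 3.3.** As $n,p\to\infty$, we have $\nu/n\to\zeta\in(0,1)$ and $n\sqrt p\,\epsilon^2\to\lambda\in(0,\infty)$.

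We call the deformation *homogeneous* if $\mathbb E\psi_i(x)^2=1$ for all $i$ and $x$. A location shift with random signs, $\psi_i\equiv\pm1$, is homogeneous. So is $\psi_i(x)=\sqrt2\cos(\omega x+\Theta_i)$ with uniform phases $\Theta_i$. For large $\omega$, the latter alters the shape of the marginals and has little effect on their means and variances.

### 3.3 Power analysis

Let $F_i$ be the marginal distribution functions of $f$, and set
$$\ell_i=f_i\circ F_i^{-1},\qquad v_i(u)=\mathbb E\,\psi_i(F_i^{-1}(u))^2.$$
Let $C$ be the copula of $f$, with bivariate margins $C_{ii'}$. In particular, $C_{ii}(u,u')=u\wedge u'$. Define
$$(\mathcal K_Cw)_i(u)=\sum_{i'=1}^b\int_0^1\{C_{ii'}(u,u')-uu'\}^2\,w_{i'}(u')\,du',\qquad\|w\|_C^2=\langle w\,\mathcal K_Cw\rangle.$$
The kernel is the square of a covariance function, so it is nonnegative and positive semidefinite. For independent coordinates only the term $i'=i$ remains, and we then write $\mathcal K$ and $\|w\|$.

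Let $G_0$ be the centered continuous Gaussian process with covariance $(r\wedge r'-rr')^2$. This is the null limit in CWZ; see also Horváth and Hušková (2012).

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, and let $J$ have weight $w$. Under $\mathbb P_1$,*
$$\mathbb G_n^J\rightsquigarrow\Big\{G_0(r)+\frac{\lambda\,e(w)}{\sqrt2}(r\wedge\zeta-r\zeta)^2\Big\}_{r\in[0,1]},\qquad e(w)=\frac{\langle v\ell^2w\rangle}{\|w\|_C}.$$
*The same holds for $\mathbb G_n$ with $w=1/\ell$. Under $\mathbb P_0$, both processes converge to $G_0$.*

**Corollary 3.1.** *Let $0<\alpha<1/2$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\sup G_0$. The tests that reject when $M_n^J>c_\alpha$ and when $M_n>c_\alpha$ have limiting level $\alpha$. Their limiting powers are $\mathcal P(\lambda e(w))$ and $\mathcal P(\lambda e(1/\ell))$, where $\mathcal P$ is strictly increasing and depends only on $\alpha$ and $\zeta$.*

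Since $\lambda$ is proportional to $n$, the ratio $e(w)/e(1/\ell)$ is the Pitman efficiency of the rank scan. It is the number of observations the original scan needs, per observation given to the rank scan, to reach the same power. For every homogeneous deformation it equals
$$\mathrm{ARE}(J,f)=\mathcal R(w,\ell):=\frac{\|1/\ell\|_C\,\langle\ell^2w\rangle}{\|w\|_C\,\langle\ell\rangle}.\tag{1}$$

**Remark 3.1.** Suppose $b=1$, $f$ is symmetric and $w(u)=w(1-u)$. Reflecting a coordinate then changes neither distance matrix. Hence the results also hold for the nonrandom alternative that shifts every coordinate by $\epsilon$.

**Remark 3.2.** A uniform comparison requires some restriction on $v$. Unless $w\propto1/\ell$, the normalized weight $w/\|w\|_C$ is somewhere smaller than $(1/\ell)/\|1/\ell\|_C$. A deformation confined to that region favors the original scan. Homogeneity says that no part of the measurement scale is singled out.

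### 3.4 The dominating scores

**Definition 3.1.** Let $C$ be the copula of some regular density. The score vector $J$ is *dominating at $C$* if $\mathrm{ARE}(J,f)\ge1$ for every regular $f$ with copula $C$.

The marginals in this definition are arbitrary and may differ from each other.

**Theorem 3.2.** *For every copula $C$, the equation*
$$w^2\,\mathcal K_Cw=1\tag{2}$$
*has exactly one positive continuous solution $w_C$ with $\|w_C\|_C<\infty$. It satisfies $w_C\asymp w_0$, with constants depending only on $b$. The iterates $w^{[0]}=w_0$, $w^{[k+1]}=(\mathcal K_Cw^{[k]})^{-1/2}$ satisfy $\sup|\log(w^{[k]}/w_C)|\lesssim2^{-k}$.*

Put $J_C(u)=\int_{1/2}^uw_C$. This is a score vector, because $|J_C|\lesssim L^{2/3}$. Our main result is the following.

**Theorem 3.3.** *Let $C$ be the copula of a regular density.*

1. *The vector $J_C$ is dominating at $C$. Moreover, $\mathrm{ARE}(J_C,f)=1$ only if $F_i^{-1}=\mu_i+\sigma J_{C,i}$ for all $i$, for some $\mu_i\in\mathbb R$ and $\sigma>0$.*
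2. *Every score vector that is dominating at $C$ has the form $(\mu_i+\sigma J_{C,i})_{i\le b}$.*
3. *The supremum of $\mathrm{ARE}(J_C,f)$ over regular $f$ with copula $C$ is infinite.*

**Remark 3.3.** Ordinary ranks have the Cramér–von Mises weight $1$, and logistic scores have the Anderson–Darling weight $1/y$. Normal scores have a weight of order $1/(yL^{1/2})$. The dominating weight has order $1/(yL^{1/3})$, so none of the three classical choices is dominating at any copula.

For independent coordinates, uniqueness in Theorem 3.2 shows that all components of $J_C$ equal one function $J_*$, which does not depend on $b$. Let $F_*=J_*^{-1}$, with density $f_*$. Recall that the distance variance of a real random variable $X\sim F$ is
$$\mathcal V^2(X)=4\iint\{F(x\wedge z)-F(x)F(z)\}^2\,dx\,dz;$$
see Székely et al. (2007) and Edelmann et al. (2020).

**Theorem 3.4.** *The density $f_*$ is symmetric and regular, and*
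$$f_*(x)^2=\int\{F_*(x\wedge z)-F_*(x)F_*(z)\}^2\,dz,\qquad-\log F_*(-x)\sim\tfrac23x^{3/2}\quad(x\to\infty).$$
*Let $X_*\sim F_*$. Every real random variable $X$ with a density $f$ and a finite mean satisfies*
$$\mathcal V(X)\int f^2\ \ge\ \mathcal V(X_*)\int f_*^2,$$
*with equality if and only if $X$ is distributed as an affine image of $X_*$. The right-hand side lies between $0.175$ and $0.179$.*

Thus $F_*$ maximizes the Rényi entropy $-\log\int f^2$ for a given distance variance. The Gaussian law, which supplies the classical dominating scores, maximizes the Shannon entropy for a given variance.

## 4 Numerical bounds for standard scores

In this section the coordinates are independent. Let $\kappa(J)$ be the infimum of $\mathrm{ARE}(J,f)$ over regular product densities, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *For the statistic $M_n^{\rm MI}$, that is, for $J(u)=u$,*
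$$0.931<\frac{60\,(3\pi/128)^2}{1/6+1/\sqrt{30}}\ \le\ \kappa(J)\ \le\ \Big(\frac12+\frac1\pi\Big)\sqrt{\frac{46}{35}}<0.939.$$
*For normal scores, $0.983<\kappa(\Phi^{-1})<1$.*

Against homogeneous deformations, $M_n^{\rm MI}$ therefore needs at most $7.4\%$ more observations than $M_n$. For $b=1$, formula (1) gives efficiency $0.979$ at the Gaussian law and $1.022$ at the logistic law. These values agree with the near equality of power that CWZ observed.

## 5 Incorporating dependence information

The dominating scores do depend on the copula. Take $b=3$, with the first two coordinates dependent and the third independent of them. If $w_C=\sigma J_*'$, the third component of (2) forces $\sigma=1$. The first component then forces $C_{12}(u,u')=uu'$, a contradiction. So no fixed score vector is dominating at all copulas on $[0,1]^3$.

However, the copula can be estimated from ranks. Let $\widehat C$ be the checkerboard copula of the first block. This is the law of $((R_{T,i}-V_i)/n)_{i\le b}$, where $T$ is uniform on $\{1,\dots,n\}$, the $V_i$ are uniform on $(0,1)$, and all are independent. Let $\widehat M_n$ be the rank statistic computed from the other $m-1$ blocks with scores $J_{\widehat C}$. It is invariant to strictly increasing transformations of the coordinates.

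**Theorem 5.1.** *Under Assumptions 3.1–3.3, the conclusions of Theorem 3.1 and Corollary 3.1 hold for this scan with $w=w_C$. Hence, against homogeneous deformations, $\widehat M_n$ has efficiency at least one relative to $M_n$ at every regular density on $\mathbb R^b$.*

## 6 Future directions

Our results are local and asymptotic, and they assume independent, identically distributed blocks. Theorem 5.1 also uses the block partition. It would be useful to treat weakly dependent coordinates with unknown structure, and to study the dominating scores in finite samples. We have not found closed forms for $F_*$ or for the constant $0.93\ldots$.

## 7 Supplementary information

All proofs are given in the Supplementary Materials after the references.

## References

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

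Chakraborty, S., Wang, R. and Zhang, X. (2021). High-dimensional change-point detection using generalized homogeneity metrics. arXiv:2105.08976, revised version.

Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electron. J. Stat.* 15, 5455–5522.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Edelmann, D., Richards, D. and Vogel, D. (2020). The distance standard deviation. *Ann. Statist.* 48, 3395–3416.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.

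Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

Horváth, L. and Hušková, M. (2012). Change-point detection in panel data. *J. Time Series Anal.* 33, 631–648.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Lung-Yut-Fong, A., Lévy-Leduc, C. and Cappé, O. (2015). Homogeneity and change-point detection tests for multivariate data using rank statistics. *J. Soc. Fr. Stat.* 156, 133–162.

Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.* 109, 334–345.

Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests.* Cambridge University Press.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

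Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14, 438–443.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 411–430.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. *Bernoulli* 27, 1189–1211.

---

# Supplementary Materials

Section A derives the local power. Section B treats the dominating scores, and Sections C and D prove Theorems 4.1 and 5.1. Auxiliary lemmas are proved in Section E.

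## A Proof of Theorem 3.1 and Corollary 3.1

We linearize the scan under $\mathbb P_0$ and pass to $\mathbb P_1$ by contiguity. Randomizing a dense alternative to make it contiguous is a standard device (Ingster and Suslina, 2003). Expectations are under $\mathbb P_0$, except that $\mathbb E_\psi$ averages over $\psi$. We write $X,X'$ for independent draws from $f$.

Call an array *additive* if its off-diagonal entries have the form $\alpha_s+\alpha_t$. The orthogonal complement of the additive arrays consists of the arrays with zero row sums. Let $\widetilde A$ be the projection of $A$ onto this complement.

Both $Z_k$ and $\Pi_k$ annihilate additive arrays. With $q_k(A)=\sum_{s<t\le k}\widetilde A_{st}$, the three sums in $\widehat E_k(\widetilde A)$ equal $-2q_k$, $q_k$ and $q_k$. Therefore
$$Z_k(A)=-\theta_k\,q_k(A)/n,\qquad\theta_k=4k(n-k)a_k/n.\tag{3}$$
Here $\theta_k\le4$, and $\theta_k\to2\sqrt2$ as $k\wedge(n-k)\to\infty$.

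A random array is *exchangeable* if its law is invariant under simultaneous permutations of rows and columns.

**Lemma A.1.** *Let $n\ge8$, and let $A$ be a square-integrable exchangeable array with zero row sums. Then $q_k(A)/\{(n-k)(n-k-1)\}$, $0\le k\le n-2$, is a martingale, and*
$$\mathbb E\max_kZ_k(A)^2\lesssim\mathbb EA_{12}^2,\qquad\mathbb E\max_k|A-\Pi_kA|^2\lesssim n\log n\;\mathbb EA_{12}^2.$$

**Step 1: the kernel.** Let
$$\rho(x,x')=\sum_{i=1}^b|J_i(F_i(x_i))-J_i(F_i(x_i'))|,\qquad\phi_{i,u}(x)=\mathbf 1\{F_i(x_i)\le u\}-u.$$
For the original scan we take $J_i=F_i^{-1}$, whose weight is $1/\ell_i$. Since $\rho(x,x')=\sum_i\int\{\phi_{i,u}(x)-\phi_{i,u}(x')\}^2w_i(u)\,du$, the doubly centered version of $\rho$ is
$$h(x,x')=-2\sum_i\int_0^1\phi_{i,u}(x)\phi_{i,u}(x')\,w_i(u)\,du.$$
By Jensen's inequality, $\sum_i\int\phi_{i,u}(x)^2w_i(u)\,du\le\mathbb E\rho(x,X')$, which is square-integrable. This justifies the uses of Fubini's theorem below. In particular,
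$$\varsigma^2:=\mathbb Eh(X,X')^2=4b\,\|w\|_C^2\in(0,\infty).\tag{4}$$

**Step 2: removing the ranks and the square root.** For the scan under study, write $D_{st}^2=\sum_jB_{st}^{(j)}$, where $B^{(j)}$ is the contribution of block $j$. Put $\rho_{st}^{(j)}=\rho(X_s^{(j)},X_t^{(j)})$. Then
$$\mathbb E\big(B_{12}^{(j)}-\rho_{12}^{(j)}\big)^2\to0.\tag{5}$$
For the original scan the difference is zero. For ranks, (5) is the classical score approximation of Hájek and Šidák (1967). Indeed, $J_i\{(R_{1,i}-1/2)/n\}$ converges in probability to $J_i(F_i(X_{1,i}))$. Its second moment is a midpoint sum, which converges to $\int J_i^2$ because $J_i$ is monotone. Hence the convergence also holds in $L^2$.

Let $\tau^2=\mathbb ED_{12}^2\asymp m$ and $H_{st}=m^{-1/2}\sum_jh(X_s^{(j)},X_t^{(j)})$. The identity $2\tau D_{st}=\tau^2+D_{st}^2-(D_{st}-\tau)^2$ gives
$$2\tau m^{-1/2}\widetilde D=\widetilde H+\Delta,\qquad\Delta=m^{-1/2}\sum_j\big(\widetilde B^{(j)}-\widetilde\rho^{\,(j)}\big)-\widetilde N,$$
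where $N_{st}=m^{-1/2}(D_{st}-\tau)^2$.

The summands in $\Delta$ are independent. They have mean zero, because constant arrays are additive. By (5), the first term of $\Delta$ has expected squared norm $o(n^2)$.

For the second term, put $W=D_{12}^2-\tau^2$. Then
$$N_{12}^2\le\frac{W^2}{m}\min\Big(1,\frac{W^2}{\tau^4}\Big).$$
By (5), $W/\sqrt m$ is within $o(1)$ in $L^2$ of a normalized sum of centered i.i.d. variables with a fixed square-integrable law. So $W^2/m$ is uniformly integrable, and $\mathbb EN_{12}^2\to0$. Altogether $\mathbb E|\Delta|^2=o(n^2)$. Since $\Delta$ is exchangeable, Lemma A.1 gives $\max_k|Z_k(\Delta)|=o_p(1)$.

**Step 3: the denominator.** The variable $H_{12}^2$ is uniformly integrable with mean $\varsigma^2$. Truncation and the variance bound for bounded U-statistics give $|H|^2/\binom n2\to\varsigma^2$ in probability. The entries of $H$ are uncorrelated and the additive arrays have dimension $n$, so $\mathbb E|H-\widetilde H|^2=n\varsigma^2$.

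By Lemma A.1 and $|\Pi_k\Delta|\le|\Delta|$, it follows that $\widehat S_k(\widetilde H+\Delta)\to2\varsigma$ in probability, uniformly in $k$. The scan is unchanged when $D$ is rescaled, and $\max_k|Z_k(H)|=O_p(1)$. Hence the scan differs by $o_p(1)$, uniformly in $r$, from
$$\mathbb H_n(r)=Z_{\lfloor nr\rfloor}(H)/(2\varsigma).$$

**Step 4: the null limit.** Fix $r\in(0,1)$ and let $\chi_r(z)=\mathbf 1\{z\le r\}-r$. By the definition of $Z_k$,
$$\mathbb H_n(r)=\frac1{n\varsigma}\sum_{s<t}\big\{-\sqrt2\,\chi_r(s/n)\chi_r(t/n)+o(1)\big\}H_{st},\tag{6}$$
where the $o(1)$ is nonrandom and uniform in $s,t$. This is a normalized sum of $m$ i.i.d. block contributions.

Each contribution has the form $n^{-1}\sum_{s<t}c_{st}h(X_s^{(j)},X_t^{(j)})$, with bounded coefficients and a degenerate $L^2$ kernel. Any such family has uniformly integrable squares. To see this, approximate the kernel in $L^2$ by a bounded degenerate one. For the latter, the fourth moment is bounded, because every index in a nonzero term must occur at least twice.

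The Lindeberg theorem now gives Gaussian finite-dimensional limits, with covariance $(\int\chi_r\chi_{r'})^2=(r\wedge r'-rr')^2$.

For tightness on $[0,3/4]$, consider the martingale
$$Y_n(r)=\frac{n\,q_k(H)}{(n-k)(n-k-1)},\qquad k=\lfloor nr\rfloor.$$
It is bounded in $L^2$, and by (3) its finite-dimensional limits are those of a multiple of $G_0(r)/(1-r)^2$. For $\delta>0$, Doob's inequality gives
$$\mathbb P_0\Big(\sup_{r\le z\le r'}|Y_n(z)-Y_n(r)|>2\delta\Big)\le\delta^{-1}\,\mathbb E\big(|Y_n(r')-Y_n(r)|-\delta\big)_+.$$
The limit of the right-hand side is $O(\delta^{-4}(r'-r)^2)$, by the fourth moment of the Gaussian increment. Summing over a fine partition proves asymptotic equicontinuity. Time reversal handles $[1/4,1]$.

The limit of $q_{\lfloor nr\rfloor}(H)/n$ vanishes at both endpoints, so (3) yields $\mathbb H_n\rightsquigarrow G_0$.

**Step 5: the likelihood ratio.** Given $\psi$, one post-change block observation has likelihood ratio
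$$g_\psi(x)=\frac{f(x-\epsilon\psi(x))}{f(x)}\prod_i\{1-\epsilon\psi_i'(x_i)\}.$$
For small $\epsilon$, its second derivative in $\epsilon$ is $O\{(1+\beta^2)e^{O(\epsilon)\beta}\}$. Hence, in $L^2(f)$ and uniformly in $\psi$,
$$g_\psi=1+\epsilon s_\psi+O(\epsilon^2),\qquad s_\psi=-\sum_i(\psi_i\,\partial_i\log f+\psi_i').$$
Here $\mathbb Es_\psi(X)=0$ and $\mathbb E_\psi s_\psi(x)=0$. Put $\Gamma(x,x')=\mathbb E_\psi\{s_\psi(x)s_\psi(x')\}$, which is a degenerate $L^2$ kernel.

We have $d\mathbb P_1/d\mathbb P_0=\prod_j(1+\xi_j)$, where
$$\xi_j=\sum_{\emptyset\ne S\subseteq\{\nu+1,\dots,n\}}\mathbb E_\psi\prod_{t\in S}\{g_\psi(X_t^{(j)})-1\}.$$
The terms are orthogonal, and $n\epsilon^2=O(m^{-1/2})$. We bound three squared $L^2$ norms:

- the terms with $|S|=1$ contribute $O(n\epsilon^4)$, since $\mathbb E_\psi s_\psi=0$;
- replacing the terms with $|S|=2$ by $\epsilon^2\Gamma$ makes an error of $O(n^2\epsilon^6)$;
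- the terms with $|S|\ge3$ contribute $O(n^3\epsilon^6)$.

All three are $o(1/m)$, so
$$\xi_j=\epsilon^2\sum_{\nu<s<t}\Gamma(X_s^{(j)},X_t^{(j)})+o_{L^2}(m^{-1/2}).\tag{7}$$
As in Step 4, $m\xi_j^2$ is uniformly integrable, and its mean converges to some $\sigma_0^2$. The $\xi_j$ are centered and i.i.d., so
$$\log(d\mathbb P_1/d\mathbb P_0)=\sum_j\xi_j-\sigma_0^2/2+o_p(1).$$
By the Lindeberg theorem, $\sum_j\xi_j$ and $\mathbb H_n$ are jointly asymptotically Gaussian.

Le Cam's first and third lemmas (van der Vaart and Wellner, 1996, Section 3.10) now apply. They show that $\mathbb P_1$ is contiguous to $\mathbb P_0$, and that the limit under $\mathbb P_1$ is $G_0$ shifted by the limiting covariance of $\mathbb H_n$ with $\sum_j\xi_j$. By (6) and (7), this covariance is
$$\frac{\lambda}{\sqrt{2b}}\cdot\frac{-\mathbb E\{h(X,X')\Gamma(X,X')\}}{\varsigma}\,(r\wedge\zeta-r\zeta)^2.$$

The $i$th post-change marginal distribution function is $F_i(x-\epsilon\psi_i(x))$. Differentiating at $\epsilon=0$ gives $\mathbb E(\phi_{i,u}s_\psi)=-\psi_i(F_i^{-1}(u))\,\ell_i(u)$. Therefore
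$$-\mathbb E\{h(X,X')\Gamma(X,X')\}=2b\,\langle v\ell^2w\rangle.\tag{8}$$
Together with (4), this proves Theorem 3.1. ∎

**Proof of Corollary 3.1.** We can write $G_0(r)=(1-r)^2\,\mathbb W\{r^2/(1-r)^2\}$ for a Brownian motion $\mathbb W$. Its Cameron–Martin space thus contains $C_c^\infty(0,1)$, and its support consists of all continuous functions vanishing at $0$ and $1$.

Put $d(r)=(r\wedge\zeta-r\zeta)^2/\sqrt2$. The distribution function of $\sup(G_0+xd)$ is positive on $(0,\infty)$. It is log-concave, because Gaussian measures are log-concave (Borell, 1974). Hence it is continuous on $(0,\infty)$.

Since $c_\alpha>0$, the stated limits hold with $\mathcal P(x)=\Pr\{\sup(G_0+xd)>c_\alpha\}$. For $x<x'$, the set of $g$ with $\sup(g+xd)<c_\alpha<\sup(g+x'd)$ is open and contains a multiple of $d$. It therefore has positive probability, and $\mathcal P(x)<\mathcal P(x')$. ∎

## B Proof of Theorems 3.2–3.4

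For a positive measurable tuple $w$, define $\Lambda(w)=\|w\|_C\langle1/w\rangle$. The Cauchy–Schwarz inequality gives $\langle\ell^2w\rangle\langle1/w\rangle\ge\langle\ell\rangle^2$. Hence
$$\mathcal R(w,\ell)\ge\Lambda(1/\ell)/\Lambda(w).\tag{9}$$

Suppose that $w$ solves (2) and that $A=\|w\|_C^2$ is finite. Then $A=\langle1/w\rangle$. For any positive $g$ with $\Lambda(g)<\infty$, two more applications of Cauchy–Schwarz give
$$A^{1/2}\|g\|_C\ \ge\ \langle g\,\mathcal K_Cw\rangle=\langle g/w^2\rangle\ \ge\ A^2/\langle1/g\rangle.$$
Thus
$$\Lambda(g)\ge\Lambda(w),\quad\text{with equality if and only if }g\propto w\text{ a.e.}\tag{10}$$
This argument is in the spirit of the elementary proof of the Chernoff–Savage theorem by Gastwirth and Wolff (1968).

**Proof of Theorem 3.2.** By (10), any two solutions of finite norm are proportional, and by (2) they are then equal.

For existence, we use the metric of Thompson (1963). The positive continuous tuples with $\log(w/w_0)$ bounded form a complete space under the distance $\sup|\log(w/\bar w)|$. Since $\mathcal K_C$ is linear and preserves order, the map $Tw=(\mathcal K_Cw)^{-1/2}$ contracts this distance by the factor $1/2$. The kernel is at most $\{u'\wedge(1-u')\}^2$, so $Tw$ is continuous by dominated convergence. It remains to show that $Tw_0\asymp w_0$.

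For a single function $w$,
$$\mathcal Kw(u)=(1-u)^2\int_0^uz^2w(z)\,dz+u^2\int_u^1(1-z)^2w(z)\,dz.\tag{11}$$
Take $w=w_0$ and let $u\to0$. The first term is $O(u^2)$, and the second is asymptotic to $\frac32u^2L^{2/3}$. By symmetry and continuity, $\mathcal Kw_0\asymp w_0^{-2}$ on $(0,1)$.

The Fréchet bounds state that
$$-\{u\wedge(1-u')-u(1-u')\}\le C_{ii'}(u,u')-uu'\le u\wedge u'-uu'.$$
Since $w_0$ is symmetric, they give $\mathcal Kw_0\le(\mathcal K_Cw_0)_i\le2b\,\mathcal Kw_0$. So the distance from $w_0$ to $Tw_0$ is bounded in terms of $b$ alone.

Banach's fixed point theorem yields $w_C\asymp w_0$ and the stated rate of convergence. Finally, $\|w_C\|_C^2=\langle1/w_C\rangle<\infty$. ∎

To prove the converse part of Theorem 3.3, we need to vary $\ell$ freely. Fix a regular density $f^0$ with copula $C$, and let $\ell^0$ be its tuple $\ell$. Given a positive continuous tuple $\ell$ and $\eta\in(0,1/2)$, let $\ell^\eta$ equal $\ell$ on $[\eta,1-\eta]$ and $\ell^0$ elsewhere.

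**Lemma B.1.** *Let $J$ be a score vector with weight $w$. Then $\mathcal R(w,\ell^\eta)$ is a limit of values $\mathrm{ARE}(J,f)$ with $f$ regular and of copula $C$. The same is true of $\mathcal R(w,\ell)$ if $\|1/\ell\|_C$, $\langle\ell\rangle$ and $\langle\ell^2w\rangle$ are finite.*

**Proof of Theorem 3.3.** Part 1 follows from (9) and (10).

For part 2, let $J$ be dominating, with weight $w$. Then $\|w\|_C<\infty$ by (4). We first show that $A=\langle1/w\rangle$ is finite.

Suppose it is not. Take $\ell=(1+\varphi)/w$, where $\varphi\ge0$ is continuous, compactly supported and nonzero. As $\eta\to0$, we have $\langle\ell^\eta\rangle\to\infty$, while $\langle(\ell^\eta)^2w\rangle-\langle\ell^\eta\rangle$ stays bounded. Therefore
$$\mathcal R(w,\ell^\eta)\to\|w/(1+\varphi)\|_C\,/\,\|w\|_C<1.$$
By Lemma B.1, this contradicts domination.

Now let $\varphi$ be any continuous, compactly supported tuple. By Lemma B.1, $\mathcal R(w,(1+t\varphi)/w)\ge1$ for small $|t|$, with equality at $t=0$. The logarithmic derivative at $t=0$ must vanish, so
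$$\frac{\langle\varphi/w\rangle}{A}-\frac{\langle\varphi\,w\,\mathcal K_Cw\rangle}{\|w\|_C^2}=0.$$
As $\varphi$ is arbitrary, $w^2\mathcal K_Cw$ is constant. A multiple of $w$ therefore solves (2), and $w\propto w_C$.

For part 3, let $\ell$ decrease to zero on a fixed compact interval, with $\ell\le\ell^0$ everywhere and $\ell=\ell^0$ outside a slightly larger compact interval. Then $\|1/\ell\|_C\to\infty$, while $\langle\ell^2w_C\rangle/\langle\ell\rangle$ stays bounded below. Lemma B.1 completes the proof. ∎

**Proof of Theorem 3.4.** Put $w_*=J_*'$. The iteration preserves symmetry about $1/2$, so $f_*$ is symmetric. The integral equation is (2) after the substitution $u=F_*(x)$.

*Tails.* Let $c_-$ and $c_+$ be the lower and upper limits of $w_*/w_0$ at zero. Both lie in $(0,\infty)$. From (2) and (11),
$$c_-\ge(3c_+/2)^{-1/2},\qquad c_+\le(3c_-/2)^{-1/2}.$$
Thus $c_+/c_-\le(c_+/c_-)^{1/2}$, and so $c_-=c_+=(2/3)^{1/3}$. Integration gives $-J_*(u)\sim\{\frac32\log(1/u)\}^{2/3}$, which is the tail formula.

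*Regularity.* Let $\ell_*=1/w_*$, so that $\ell_*^2=\mathcal Kw_*$. Differentiating (11) twice shows that $\ell_*^2$ is $C^2$, with first derivative $O(yL^{2/3})$ and second derivative $O(L^{2/3})$. It follows that $(\log f_*)'=\ell_*'\circ F_*$ and $(\log f_*)''=(\ell_*\ell_*'')\circ F_*$ are both $O(1+|x|)$. The tail formula now gives Assumption 3.1.

*The inequality.* For a general density $f$, let $\ell=f\circ F^{-1}$, so that $\int f^2=\int\ell$. Restricting the double integral for $\mathcal V^2$ to $\{f>0\}^2$ gives $\mathcal V(X)\ge2\|1/\ell\|$. Equality holds exactly when $f>0$ a.e. on $\{0<F<1\}$, and in that case $F^{-1}$ is an indefinite integral of $1/\ell$. By (10),
$$\mathcal V(X)\int f^2\ge2\Lambda(1/\ell)\ge2\Lambda(w_*)=\mathcal V(X_*)\int f_*^2,$$
with the stated equality case.

*The constant.* Formula (11) gives $\mathcal K1=y^2/3$ and $\|1\|^2=1/90$. By Cauchy–Schwarz, every positive $g$ satisfies
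$$\sqrt{90}\,\|g\|\ge30\,\langle y^2g\rangle.\tag{12}$$
Since $\langle y^2g\rangle\langle1/g\rangle\ge\langle y\rangle^2=1/36$, we get $2\Lambda(w_*)\ge\sqrt{10}/18>0.1756$.

The standard normal law has $\mathcal V^2=4(1+\pi/3-\sqrt3)/\pi$ (Székely et al., 2007) and $\int f^2=1/(2\sqrt\pi)$. The weight $w_\Phi$ of the normal scores therefore satisfies
$$2\Lambda(w_*)\le2\Lambda(w_\Phi)=\pi^{-1}(1+\pi/3-\sqrt3)^{1/2}<0.1787.\tag{13}$$
This completes the proof. ∎

## C Proof of Theorem 4.1

For $w=1$, inequality (12) and Cauchy–Schwarz give
$$\mathcal R(1,\ell)\ge30\,\langle y^2/\ell\rangle\frac{\langle\ell^2\rangle}{\langle\ell\rangle}\ge30\,\langle y^{3/2}\rangle^2\,\frac{\langle\ell^2\rangle}{\langle y\ell\rangle\langle\ell\rangle}.$$
The largest eigenvalue of the rank-two quadratic form $\ell\mapsto\langle y\ell\rangle\langle\ell\rangle$ is $\frac12(\langle y\rangle+\langle y^2\rangle^{1/2})$; this is Buzano's inequality. The lower bound follows from
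$$\langle y\rangle=1/6,\qquad\langle y^2\rangle=1/30,\qquad\langle y^{3/2}\rangle=3\pi/128.$$

For the upper bound, take $1/\ell=1+(2u-1)^2=2-4y$. Then $\langle\ell\rangle=\pi/4$ and $\langle\ell^2\rangle=1/4+\pi/8$. Moreover, $\langle y\,\mathcal K1\rangle=1/420$ and
$$\|y\|^2=2\int_0^1u(1-u)^3\Big(\frac{u^4}4-\frac{u^5}5\Big)du=\frac{13}{25200}.$$
Thus $90\|1/\ell\|^2=4-24/7+26/35=46/35$, and $\mathcal R(1,\ell)=(1/2+1/\pi)\sqrt{46/35}$. Lemma B.1 gives the upper bound.

For normal scores, (9), (10) and (13) give
$$\kappa(\Phi^{-1})\ge\frac{\Lambda(w_*)}{\Lambda(w_\Phi)}\ge\frac{\sqrt{10}/18}{0.1787}>0.983.$$
By Theorem 3.4, $F_*$ is not Gaussian. So $\kappa(\Phi^{-1})<1$ by part 2 of Theorem 3.3. ∎

## D Proof of Theorem 5.1

We first show that $w_C$ depends continuously on $C$. Let the copulas $C_n$ converge pointwise to $C$. By Theorem 3.2, $w_{C_n}\asymp w_0$ uniformly in $n$.

The kernel of $\mathcal K_{C_n}$ is Lipschitz in $u$ with constant $O\{u'\wedge(1-u')\}$, which is integrable against $w_0$. So the functions $\mathcal K_{C_n}w_{C_n}=w_{C_n}^{-2}$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence of $w_{C_n}$ has a further subsequence that converges locally uniformly. The limit is of order $w_0$ and solves (2), by dominated convergence. It therefore equals $w_C$.

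Hence $J_{C_n}\to J_C$ locally uniformly, and $|J_{C_n}|\lesssim L^{2/3}$. This envelope, evaluated at $(R_{1,i}-1/2)/n$, has bounded fourth moment. So (5) holds when $B^{(j)}$ is built from $J_{C_n}$ and $\rho$ from $J_C$. Steps 2 and 3 of Section A use the applied scores only through (5).

Under $\mathbb P_0$, we may take the observations of the first block from a single i.i.d. sequence. Then $\widehat C\to C$ almost surely, by the Glivenko–Cantelli theorem, and $\widehat C$ is independent of the other blocks. Conditioning on the first block shows that the scan is uniformly within $o_p(1)$ of the process $\mathbb H_n$ built from $J_C$ and blocks $2,\dots,m$.

Since $(m-1)/m\to1$, Steps 4 and 5 give the same limits as before. Part 1 of Theorem 3.3 gives the last assertion. ∎

## E Technical Appendix

**Proof of Lemma A.1.** Put $\sigma^2=\mathbb EA_{12}^2$. Exchangeability and the zero row sums give
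$$\mathbb EA_{12}A_{13}=-\frac{\sigma^2}{n-2},\qquad\mathbb EA_{12}A_{34}=\frac{2\sigma^2}{(n-2)(n-3)}.$$
Hence $\mathbb Eq_k^2\lesssim n^2\sigma^2$.

We may assume that $A_{st}=A'_{\pi(s)\pi(t)}$, where $\pi$ is a uniform permutation independent of $A'$. Let $\mathcal F_k$ be generated by $A'$ and $\pi(1),\dots,\pi(k)$. Then
$$\mathbb E(q_{k+1}-q_k\mid\mathcal F_k)=\frac1{n-k}\sum_{s\le k<t}A_{st}=-\frac{2q_k}{n-k},$$
which is the martingale property.

Doob's inequality gives $\mathbb E\max_{k\le n/2}q_k^2\lesssim n^2\sigma^2$. Since also $q_k=\sum_{k<s<t}A_{st}$, time reversal covers $k\ge n/2$. The first bound now follows from (3).

For the second bound, let $z_k\in\mathbb R^n$ be the sum of the first $k$ columns of $A$. We treat the three sets of pairs separately. On the first,
$$\sum_{s<t\le k}(\alpha_s+\alpha_t)^2\ge(k-2)\sum_{s\le k}\alpha_s^2.$$
So the projection onto additive terms has squared norm at most the sum of squared row sums of that submatrix, divided by $k-2$. The other diagonal submatrix is treated in the same way. For the off-diagonal submatrix, the corresponding bound is the sum of squared row sums divided by $n-k$, plus the sum of squared column sums divided by $k$.

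Up to sign, all these row and column sums are entries of $z_k$. Therefore
$$|A-\Pi_kA|^2\lesssim\frac{\|z_k\|^2}{k\wedge(n-k)}.$$

Now $\|z_k\|=\|\sum_{t\le k}A'_{\cdot\,\pi(t)}\|$, and the last sum divided by $n-k$ is a vector martingale for $\mathcal F_k$. Also $\mathbb E\|z_k\|^2\le nk\sigma^2$. By Doob's inequality, the maximum of $\|z_k\|^2/k$ over a dyadic range of $k\le n/2$ has expectation $O(n\sigma^2)$. There are $O(\log n)$ such ranges, and time reversal handles the remaining $k$. ∎

**Proof of Lemma B.1.** By (4) and (8), the quantities $\|1/\ell^0\|_C$, $\langle\ell^0\rangle$ and $\langle(\ell^0)^2w\rangle$ are finite.

Let $T_1,\dots,T_b$ be smooth functions with $T_i'>0$ everywhere and $T_i'=1$ outside a compact set. If $X\sim f^0$, then $(T_i(X_i))_{i\le b}$ has copula $C$. Its density is regular, by the chain rule, after decreasing the constant $c$ in Assumption 3.1. Its tuple $\ell$ has components
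$$\ell_i^0\big/\{T_i'\circ(F_i^0)^{-1}\}.$$

The function $(\ell_i^0/\ell_i^\eta)\circ F_i^0$ is bounded away from zero and infinity, and equals one outside a compact set. By mollification, we can let $T_i'$ converge to it almost everywhere, within fixed positive bounds. Dominated convergence in (1) gives the first assertion.

For the second assertion, let $\eta\to0$ and use dominated convergence again, with $\ell^\eta\le\ell+\ell^0$ and $1/\ell^\eta\le1/\ell+1/\ell^0$. ∎
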